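# Message Passing Finds the Center of the Near-Optimal Solutions: Approximating the Backbone in Random Weighted MAX-k-SAT at Large Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backbone guided heuristics for weighted MAX-SAT guess the literals of the optimal solutions before any optimal solution is known. We study how accurate such a guess can be on random weighted MAX-$k$-SAT. Our results hold for every $k\ge2$ and every weight distribution with finitely many values, when first the number of variables and then the clause density tend to infinity. They are governed by one constant $p_k\in(1/2,1)$, given by the Parisi equation. A linear-time message passing algorithm agrees with every optimal or near-optimal solution on a fraction of the variables arbitrarily close to $p_k$. No assignment does better against all near-optimal solutions. No algorithm, whatever its running time, does better against the optimum if an arbitrarily small constant fraction of the clauses, chosen at random, is hidden from it. Finally, the pseudo-backbone frequencies obtained by solving many slightly thinned copies of the instance near-optimally approach the output of the same message passing algorithm.

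## 1. Introduction

Weighted MAX-SAT asks for a truth assignment that maximizes the total weight of the satisfied clauses. The backbone of an instance consists of the literals that are true in every optimal solution. In the worst case it is NP-hard to retrieve a fixed fraction of the backbone [1], and related hardness results hold for SAT [2, 3].

Heuristics nevertheless estimate the backbone with success. They count how often each literal occurs in good solutions, and they use these pseudo-backbone frequencies to guide local search [1, 4]. The usual explanation is that good solutions lie in one "big valley" [5]. On four benchmark instances, Jiang, Xuan and Hu [1] found that the majority vote of local optima matched a global optimum on 70% to 74% of the variables, and they asked for better ways of approximating the backbone. This raises three questions about typical instances. Does the valley have a center? How well does the center predict the optimum? Can it be computed without solving the instance?

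For random instances of large density, the optimal *value* is given by the Parisi formula of a spin glass [6–9]. Message passing algorithms approach the optimal value of spin glasses under a no-overlap-gap assumption [10, 11], and they have been adapted to sparse constraint satisfaction problems [12]. The closest work to ours is that of Sellke [11]. Building on Bolthausen's iteration [13], the first phase of his algorithm constructs a point with the statistics predicted for the root of the tree of near-optimal states. Our algorithm is a sparse, quantized variant of that phase. Barycenters of near-optimal states are known to satisfy generalized TAP equations [14], and Bolthausen's iteration is known to find the true magnetization under a high-temperature condition [15]. We know of no earlier proof that such an iteration locates the actual optimal solutions of a Boolean model with broken replica symmetry.

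In this paper, we answer the three questions for random weighted MAX-$k$-SAT with finitely many weight values, in the limit of large density. No assumption on overlap gaps is needed. Firstly, we give a linear-time algorithm whose output agrees with every near-optimal solution on a fraction of the variables close to $p_k$. It also attaches a correctly calibrated confidence to each literal (Theorem 1). Secondly, we show that no predictor does better if it misses a small random fraction of the clauses, even with unlimited time (Theorem 2). Thirdly, we show that the algorithm computes the pseudo-backbone frequencies of any near-optimal solver run on thinned copies of the instance (Theorem 3). It follows that the smallest Hamming ball containing the near-optimal solutions has radius close to $(1-p_k)n$, and that the algorithm finds a nearly best center (Theorem 4).

The main new step uses biased instances, which are obtained by adding unit clauses as in [1]. The field that a variable receives from the algorithm can be resampled by exchanging a vanishing fraction of its clauses. Hence the optimal value of a biased instance depends, to first order, only on the distribution of field plus bias. This lets us replace a bias that depends on many rounds of the algorithm by one that depends only on literal counts, where the Parisi formula applies.

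The upper bounds also use the disorder chaos argument of Chen [16] and of Chen, Handschy and Lerman [17]. Chen and Panchenko [18] carried such arguments to diluted models, with a conclusion stated as near-orthogonality. In our model the literal counts act as an external field and keep the overlap positive, so we do not use that statement and prove the bound that we need.

Section 2 gives definitions and known facts. Section 3 presents the algorithm and determines its accuracy. Section 4 proves the matching upper bounds and treats pseudo-backbone frequencies. Section 5 concludes, and the Appendix contains the standard arguments.

## 2. Preliminaries

Fix $k\ge2$ and a random weight $w$ with finitely many positive values, scaled so that $\mathbb Ew^2=1$. Assignments are vectors $\sigma\in\{\pm1\}^n$. We write $\langle a,b\rangle=\frac1n\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

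**Definition 1.** A *random clause* $c$ has a weight distributed as $w$, uniform variables $i_1,\dots,i_k$ and uniform signs $e_1,\dots,e_k$, all independent. It is satisfied if $\sigma_{i_a}=e_a$ for some $a$. A *random instance* $G$ of density $\alpha$ consists of a Poisson$(\alpha n)$ number of independent random clauses. Put
$$u_c(\sigma)=w\Big(1-\prod_{a=1}^k(1-e_a\sigma_{i_a})\Big),\qquad H_G(\sigma)=\alpha^{-1/2}\sum_{c\in G}u_c(\sigma).$$

The satisfied weight equals $2^{-k}\sqrt\alpha\,H_G(\sigma)$ plus a term independent of $\sigma$. So weighted MAX-SAT is the problem of maximizing $H_G$. Averaging over the signs gives
$$\mathbb Eu_c(\sigma)=0,\qquad \mathbb Eu_c(\sigma)u_c(\tau)=\xi(\langle\sigma,\tau\rangle),\qquad \xi(q)=(1+q)^k-1 .$$
We also put $\xi_0(q)=\xi(q)-kq$. Both functions are convex on $[-1,1]$.

**Definition 2.** The set of *$\delta$-optimal solutions* is $\mathcal N_\delta(G)=\{\sigma:H_G(\sigma)\ge\max H_G-\delta n\}$. The *backbone* is the set of literals true throughout $\mathcal N_0(G)$. The *agreement* of two assignments is $\operatorname{agr}(z,\sigma)=(1+\langle z,\sigma\rangle)/2$.

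The maximum of $H_G$ has order $n$. Thus a $\delta$-optimal solution loses an $O(\delta)$ fraction of the optimal advantage over a random assignment.

**Definition 3.** Given a set $S$ of variables and reals $b=(b_i)_{i\in S}$, the *biased instance* adds one unit clause for each $i\in S$, and has optimal value
$$V(G,b)=\max_\sigma\Big(H_G(\sigma)+\sum_{i\in S}b_i\sigma_i\Big).$$

**Definition 4.** Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. For $\gamma\in\mathcal U$, let $\Phi_\gamma$ solve the Parisi equation
$$\partial_q\Phi_\gamma+\tfrac12\xi''(q)\big(\partial_x^2\Phi_\gamma+\gamma(q)(\partial_x\Phi_\gamma)^2\big)=0,\qquad\Phi_\gamma(1,x)=|x|.$$
Let $Y_q$ be a standard Brownian motion evaluated at time $\xi'(q)$, so that $Y_0\sim N(0,k)$. The *Parisi functional* is
$$\mathcal P(\gamma)=\mathbb E\Phi_\gamma(0,Y_0)-\tfrac12\int_0^1q\,\xi''(q)\gamma(q)\,dq .$$

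We use the following known facts. Let $X$ and $X_0$ be centered Gaussian processes on $\{\pm1\}^n$ with covariances $n\xi(\langle\sigma,\tau\rangle)$ and $n\xi_0(\langle\sigma,\tau\rangle)$. In law, $X$ is $X_0$ plus independent $N(0,k)$ external fields.

**(F1) Regularity** [10, 11, 17]. The function $\Phi_\gamma(q,\cdot)$ is even, convex, 1-Lipschitz, and smooth for $q<1$. It satisfies $0\le\Phi_\gamma(q,x)-|x|\le C(1+\int\gamma)$. The map $\gamma\mapsto\Phi_\gamma$ is Lipschitz from $L^1$ to the supremum norm. The derivative of $\mathcal P$ at $\gamma$ towards $\tilde\gamma\in\mathcal U$ is
$$\tfrac12\int_0^1\xi''(q)\,(\tilde\gamma-\gamma)(q)\,(\Gamma(q)-q)\,dq .$$
Here $\Gamma(q)=\mathbb E\,\partial_x\Phi_\gamma(q,Z_q)^2$ is continuous on $[0,1)$, where $Z_0=Y_0$ and $dZ_q=\xi''\gamma\,\partial_x\Phi_\gamma(q,Z_q)\,dq+dY_q$.

**(F2) Parisi formula** ([19, 20]; see [11] for the form with random fields). The functional $\mathcal P$ has a minimizer $\gamma_*\in\mathcal U$, and $\frac1n\mathbb E\max X\to P:=\mathcal P(\gamma_*)$.

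**(F3) Guerra–Talagrand bounds** [16, 17, 21, 22]. For every $h\in\mathbb R^n$ and $\gamma\in\mathcal U$,
$$\mathbb E\max_\sigma\Big(X_0(\sigma)+\sum_ih_i\sigma_i\Big)\le\sum_i\Phi_\gamma(0,h_i)-\frac n2\int_0^1q\,\xi''\gamma\,dq.\tag{1}$$
Next, let $X^1,X^2$ be jointly Gaussian copies of $X$ with cross-covariance $tn\xi$, where $0<t<1$. Let $u>0$ be a possible overlap, and let $A(q)$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $t\mathbf 1_{q<u}$. For a bounded step function $g\in\mathcal U$, let $\Psi$ solve
$$\partial_q\Psi+\tfrac12\xi''\big(\operatorname{tr}(A\nabla^2\Psi)+g\,\nabla\Psi\cdot A\nabla\Psi\big)=0,\qquad\Psi(1,x)=|x_1|+|x_2|.$$
Then $\Psi$ is 1-Lipschitz in each space coordinate, and with $h\sim N(0,kA(0))$,
$$\frac1n\mathbb E\max_{\langle\sigma,\tau\rangle=u}\big(X^1(\sigma)+X^2(\tau)\big)\le\mathbb E\Psi(0,h)-\int_0^1q\,\xi''g\,(1+t\mathbf 1_{q<u})\,dq.\tag{2}$$
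These bounds are often stated for even $\xi$. They need only convexity, as we recall in the Appendix.

**(F4) Concentration.** Suppose that adding a random clause changes a function of $G$ by an amount whose second moment stays bounded as $n\to\infty$. By the Poincaré inequality for Poisson processes [23], the function has variance $O(n)$. This applies to $\max H_G$. It also applies to $V(G,b)$ and $\sum_ib_i$ when each $b_i$ is a bounded function of a neighborhood of $i$ of bounded radius.

**Definition 5.** Write $\Phi=\Phi_{\gamma_*}$ and $F_q=\partial_x\Phi(q,\cdot)$. Let $q_*=\inf\{q:\gamma_*(q)>0\}$, with $q_*=1$ if $\gamma_*=0$. Put
$$M=F_{q_*}(Y_{q_*}),\qquad p_k=\frac{1+\mathbb E|M|}2 .$$

On $[0,q_*]$ the Parisi equation is the backward heat equation. Hence $F_q(Y_q)$ is a martingale on this interval, and $\psi(q)=\mathbb EF_q(Y_q)^2$ is continuous and nondecreasing there. The next two lemmas are standard (compare [11, 17] and [7, 8]) and are proved in the Appendix.

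**Lemma 1.** We have $0<q_*<1$, $\psi(q_*)=q_*$, and $\psi(q)>q$ for $0\le q<q_*$. In particular $1/2<p_k<1$.

**Lemma 2.** Let $g_1,g_2,\dots$ be i.i.d. centered random functions, bounded by a constant, on a set of at most $4^n$ points. Let $Z$ be a centered Gaussian process with the same covariance, and let $J\sim$ Poisson$(\alpha n)$ be independent of the $g_j$, with $\alpha\ge1$. For every deterministic function $b$,
$$\Big|\mathbb E\max\Big(b+\alpha^{-1/2}\sum_{j\le J}g_j\Big)-\mathbb E\max(b+\sqrt nZ)\Big|\le C(n\alpha^{-1/6}+\sqrt n).$$

At large density, predicting an optimal solution and predicting the backbone are the same task, as the following lemma shows.

**Lemma 3.** The expected number of variables outside the backbone is at most $Cn/\sqrt\alpha$.

**Proof.** Fix everything except the signs of the $d_i$ occurrences of variable $i$. Let $O_\pm$ be the largest satisfied weight subject to $\sigma_i=\pm1$. The events $O_+>O_-$ and $O_->O_+$ are monotone in these signs. So each has at most $\sqrt{d_i}$ pivotal signs in expectation.

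Let $\sigma$ be optimal and let $i$ lie outside the backbone, so that $O_+=O_-$. Flipping an occurrence of $i$ in a clause violated by $\sigma$ increases $O_{\sigma_i}$ and does not increase $O_{-\sigma_i}$. Hence that occurrence is pivotal. The expected total number of such occurrences is therefore at most $2n\sqrt{k\alpha}$.

For a fixed assignment and a fixed set $U$, the number of violated clauses whose first variable lies in $U$ is Poisson with mean $2^{-k}\alpha|U|$. The largest shortfall below the mean, over all $4^n$ choices, has expectation at most $Cn\sqrt\alpha$. Taking $U$ to be the set of variables outside the backbone gives $2^{-k}\alpha\,\mathbb E|U|\le Cn\sqrt\alpha$. ∎

## 3. Message Passing for Backbone

### 3.1 Framework of Message Passing

The algorithm has two parameters: a number $L$ of rounds, and a partition of $\mathbb R$ into finitely many intervals of positive length. Starting from $q_0=0$, define step functions $f_\ell$ and numbers $q_{\ell+1}$ by
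$$f_\ell(x)=\mathbb E\big[F_{q_\ell}(Y_{q_\ell})\mid Y_{q_\ell}\in I\big]\ \text{ for $x$ in the interval $I$},\qquad q_{\ell+1}=\mathbb Ef_\ell(Y_{q_\ell})^2 .$$
Since $F_q$ is monotone with values in $[-1,1]$,
$$0\le\psi(q_\ell)-q_{\ell+1}\le4\max_I\Pr(Y_{q_\ell}\in I).$$
By Lemma 1, all $q_\ell$ are at most $q_*$, and the iterates of $\psi$ from $0$ tend to $q_*$. So $q_L$ can be made arbitrarily close to $q_*$. For the rest of the paper, fix $\eta\in(0,1)$ and fix the parameters so that
$$\mathbb E\big(M-f_{L-1}(Y_{q_{L-1}})\big)^2=q_*-q_L\le\theta:=(\eta/3)^4.\tag{3}$$
The equality holds because $f_{L-1}(Y_{q_{L-1}})$ is a conditional expectation of $M$.

---

**Algorithm 1**: Message passing for the backbone
**Input**: an instance $G$, the density $\alpha$
**Output**: frequencies $m\in[-1,1]^n$ and the assignment $\operatorname{sign}(m)$
**Begin**

1. set $\mu_{c,a}=0$ for each clause $c$ and position $a$;
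2. for $\ell=0$ to $L-1$ do
   - 2.1 for each $(c,a)$, set $r_{c,a}=\alpha^{-1/2}w_ce_{c,a}\prod_{a'\ne a}(1-e_{c,a'}\mu_{c,a'})$;
   - 2.2 for each variable $i$, let $y_i^\ell$ be the sum of $r_{c,a}$ over its occurrences, and set $m_i^{\ell+1}=f_\ell(y_i^\ell)$;
   - 2.3 for each occurrence $(c,a)$ of each variable $i$, set $\mu_{c,a}=f_\ell(y_i^\ell-r_{c,a})$;
3. return $m=m^L$ and $\operatorname{sign}(m)$, where $\operatorname{sign}(0)=1$.

**End**

---

The functions $f_\ell$ are fixed finite tables, so the algorithm uses a linear number of arithmetic operations.

Our estimates involve a small parameter $\varepsilon$. In this section, for a random quantity $Q$, we write $Q=o(1)$ if
$$\lim_{\varepsilon\to0}\ \limsup_{\alpha\to\infty}\ \limsup_{n\to\infty}\ \mathbb E|Q|=0,$$
and $Q=o(\varepsilon n)$ if $Q/(\varepsilon n)=o(1)$. Constants $C$ do not depend on $n$, $\alpha$ or $\varepsilon$. For example, (F2) and Lemma 2 give
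$$\mathbb E\max H_G=nP+o(\varepsilon n).\tag{4}$$
Let $S$ be a uniformly random set of $\lfloor\varepsilon n\rfloor$ variables, independent of $G$.

**Lemma 4.** Let $0\le\ell<L$.

(a) As $n\to\infty$ and then $\alpha\to\infty$, the pair $(y^0_i,y_i^\ell)$ converges in law to $(Y_0,Y_{q_\ell})$. For each value $v$ of $f_\ell$, the fraction of variables with $m_i^{\ell+1}=v$ is $\Pr(f_\ell(Y_{q_\ell})=v)+o(1)$.

(b) Delete each clause independently with probability $\varepsilon$, or else delete all clauses meeting $S\setminus\{i\}$. Rerun the algorithm with the same $\alpha$. In the limit above, the change of $y_i^\ell$ tends to $0$ in probability, and so does the change of $m_i^{\ell+1}$. This also holds conditionally on $i\in S$.

**Proof.** As $n\to\infty$, the neighborhood of $i$ converges to a tree in which each variable has Poisson$(k\alpha)$ child clauses. On this tree the messages entering the clauses of the root in round $\ell$ are independent copies of $m_i^\ell$, where $m^0=0$. They are independent of the signs and weights of those clauses.

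Thus $(y_i^0,y_i^\ell)$ is $\alpha^{-1/2}$ times a sum of Poisson$(k\alpha)$ bounded, centered, i.i.d. terms. The variance of $y_i^0$ and the covariance both equal $k$. The variance of $y_i^\ell$ is $k(1+\mathbb E(m_i^\ell)^2)^{k-1}$. Induction and the central limit theorem give the convergence, since $f_\ell$ has finitely many jumps. The statement about fractions follows from (F4).

For (b), each child clause is deleted with probability at most $k\varepsilon$. The terms of the difference are centered by the sign of the root's literal. So, on the tree, the mean square change of $y_i^\ell$ is at most $C\varepsilon$ plus $C$ times the probability that an incoming message changes. This tends to $0$ by induction. Since $Y_{q_\ell}$ has a density, the probability that $f_\ell(y^\ell_i)$ changes also tends to $0$. ∎

### 3.2 Random Instances and Biased Instances

We shall prove the following statement by induction on $\ell<L$.

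**Statement $R(\ell)$.** For every bounded, almost everywhere continuous $\varphi:\mathbb R\to\mathbb R$,
$$\sup_{\sigma\in\mathcal N_\varepsilon(G)}\big|\langle\sigma,\varphi(y^\ell)\rangle-c_\varphi\big|=o(1),\qquad c_\varphi=\mathbb E\big[F_{q_\ell}(Y_{q_\ell})\varphi(Y_{q_\ell})\big].$$

In Lemmas 5–7 we fix $\ell$, and we assume $R(\ell-1)$ if $\ell\ge1$.

Let $G_0$ consist of the clauses that avoid $S$. For $j\notin S$, let $\hat m_j$ be the value of $m_j^\ell$ computed on $G_0$. Call a clause *attached to $i\in S$* if exactly one of its positions holds a variable of $S$, and that variable is $i$. The *type* $\lambda$ of such a clause records its weight $w$, the position of $i$, and the sign $e$ there. If $\ell\ge1$, it also records the sign $e_a$ and the value $v_a=\hat m_{i_a}$ at every other position $a$. The number of types is bounded.

Let $N_{i\lambda}$ be the number of clauses of type $\lambda$ attached to $i$. Given $S$ and $G_0$, these are independent Poisson variables. Their means are at most $k\alpha$ and do not depend on $i$. Define
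$$\hat h_i=\alpha^{-1/2}\sum_\lambda N_{i\lambda}\,we,\qquad\hat y_i=\alpha^{-1/2}\sum_\lambda N_{i\lambda}\,we\prod_a(1-e_av_a),$$
where the product runs over the other positions and equals $1$ if $\ell=0$. When the neighborhood of $i$ is a tree, $\hat y_i$ is the value of $y_i^\ell$ after the clauses meeting $S\setminus\{i\}$ are deleted. So Lemma 4(b) applies to it.

We now resample the counts. Let $(N'_{i\lambda})$ be a conditionally independent copy of $(N_{i\lambda})$. For each $(i,\lambda)$, take an independent sequence of uniform clauses of type $\lambda$ attached to $i$. Let $G$ use the first $N_{i\lambda}$ of them, and let $G'$ use the first $N'_{i\lambda}$. All clauses that are not attached are shared.

Then $G'$ is a random instance independent of $S$. Given $S$ and $G_0$, **the instance $G'$ is independent of the counts $(N_{i\lambda})$**. Define $\hat h'$ and $\hat y'$ from $N'$.

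**Lemma 5.** For any biases $b_i\in[-1,1]$, which may depend on $G$ and $S$,
$$V(G,b)=V(G',\ \hat y+b-\hat y')+o(\varepsilon n).$$

**Proof.** For $\ell\ge1$, let $\bar\sigma(v)$ be the average of $\sigma_j$ over $\{j\notin S:\hat m_j=v\}$, with $\bar\sigma(v)=v$ if this set is empty. Put $\Delta(\sigma)=\max_v|\bar\sigma(v)-v|$. For a uniform clause of type $\lambda$ attached to $i$,
$$\mathbb Eu_c(\sigma)=w(1-\Pi_\lambda)+\sigma_i\,we\,\Pi_\lambda,\qquad\Pi_\lambda=\prod_a\big(1-e_a\bar\sigma(v_a)\big).\tag{5}$$
For $\ell=0$ the other signs are uniform. Then (5) holds with $\Pi_\lambda=1$, and we put $\Delta=0$.

The two instances differ in $D=\sum_{i,\lambda}|N_{i\lambda}-N'_{i\lambda}|$ clauses. Given $S$ and $G_0$, the summands are independent with second moments at most $2k\alpha$. Hence $\mathbb E(\alpha^{-1/2}D-C\varepsilon n)_+\le C\sqrt n$. We estimate $H_G(\sigma)-H_{G'}(\sigma)$ in three steps.

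1. Condition on the counts, and replace each of the $D$ clauses by its mean (5). By Hoeffding's inequality and a union bound over $\sigma$, the largest error has expectation at most $C\alpha^{-1/2}\sqrt{n\,\mathbb ED}\le Cn\alpha^{-1/4}$.
2. The first term of (5) does not depend on $i$. Its contribution is at most $C\alpha^{-1/2}\sum_\lambda|\sum_i(N_{i\lambda}-N'_{i\lambda})|$ for all $\sigma$. This has expectation at most $C\sqrt n$.
3. The second term of (5) contributes $\sum_{i\in S}\sigma_i(\hat y_i-\hat y_i')$, up to an error of at most $C\Delta(\sigma)\alpha^{-1/2}D$.

So there is a random variable $E=o(\varepsilon n)$ such that, for all $\sigma$,
$$\Big|H_G(\sigma)-H_{G'}(\sigma)-\sum_{i\in S}\sigma_i(\hat y_i-\hat y'_i)\Big|\le C\varepsilon n\,\Delta(\sigma)+E.\tag{6}$$

The left side of (6) is the difference between the two objective functions in the lemma. Since $\Delta\le2$, on the event $E\le\varepsilon n$ both objectives are uniformly within $O(\varepsilon n)$ of $H_G$. Both maximizers then lie in $\mathcal N_{C'\varepsilon}(G)$. The complementary event has probability $o(1)$ and contributes $o(\varepsilon n)$ by (6).

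It remains to show that $\sup\Delta=o(1)$ over $\mathcal N_{C'\varepsilon}(G)$ when $\ell\ge1$. Apply $R(\ell-1)$ to the indicator $\varphi$ of $\{f_{\ell-1}=v\}$. By the definition of $f_{\ell-1}$, we have $c_\varphi=v\pi_v$, where $\pi_v=\Pr(f_{\ell-1}(Y_{q_{\ell-1}})=v)>0$. With Lemma 4(a), this shows that the average of $\sigma_j$ over $\{j:m_j^\ell=v\}$ is $v+o(1)$, uniformly in $\sigma\in\mathcal N_{C'\varepsilon}(G)$. By Lemma 4(b), this set differs from $\{j\notin S:\hat m_j=v\}$ in an $o(1)$ fraction of the variables. ∎

**Lemma 6.** Let $\varphi(x)$ be $\cos\omega x$ or $\sin\omega x$. There is a constant $C_\varphi$ such that, for every fixed real $s$ of small enough absolute value,
$$\mathbb EV\big(G,s\varphi(\hat y)\big)\le\mathbb E\max H_G+\varepsilon n\,(sc_\varphi+C_\varphi s^2)+o(\varepsilon n).$$

**Proof.** Write $q=q_\ell$ and $\rho=k/\xi'(q)$. Given $Y_q$, the law of $Y_0$ is $N(\rho Y_q,k(1-\rho))$. Hence the function
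$$\tilde\varphi(x)=\exp\Big(\frac{\omega^2k(1-\rho)}{2\rho^2}\Big)\varphi(x/\rho)\quad\text{satisfies}\quad\mathbb E[\tilde\varphi(Y_0)\mid Y_q]=\varphi(Y_q).\tag{7}$$
We shall replace the bias $s\varphi(\hat y)$ by $s\tilde\varphi(\hat h)$ and then evaluate the latter.

*Step 1: field plus bias has nearly the same law for both biases.* We claim that, in the Wasserstein distance $W_1$,
$$W_1\big(Y_q+s\varphi(Y_q),\ Y_q+s\tilde\varphi(Y_0)\big)\le Cs^2.\tag{8}$$
Let $U$ be smooth and 1-Lipschitz with bounded second derivative. Let $\chi$ be $\varphi(Y_q)$ or $\tilde\varphi(Y_0)$, and put $j(s)=\mathbb EU(Y_q+s\chi)$. By (7), $j(0)$ and $j'(0)$ are the same for the two choices of $\chi$.

Let $\partial$ denote differentiation in $Y_0$ with $Y_q-Y_0$ held fixed. For small $s$ we have $1+s\partial\chi\ge1/2$. Gaussian integration by parts gives
$$j''(s)=\mathbb E\big[U''(Y_q+s\chi)\chi^2\big]=\mathbb E\Big[U'(Y_q+s\chi)\Big(\frac{Y_0}k-\partial\Big)\frac{\chi^2}{1+s\partial\chi}\Big].$$
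This is bounded independently of $U$. Taylor's formula and Kantorovich duality give (8).

*Step 2: the two biased instances have nearly the same value.* Put $\zeta_i=\hat y_i+s\varphi(\hat y_i)$ and $\tilde\zeta_i=\hat y_i+s\tilde\varphi(\hat h_i)$. By Lemma 5, the two values are $V(G',\zeta-\hat y')$ and $V(G',\tilde\zeta-\hat y')$, up to $o(\varepsilon n)$.

Given $S$ and $G'$, each of $\zeta$ and $\tilde\zeta$ has i.i.d. coordinates. Also $V(G',\cdot)$ is 1-Lipschitz for the sum of absolute differences. By coupling the coordinates optimally, we see that the two conditional expectations differ by at most $|S|$ times the $W_1$ distance between the conditional laws of $\zeta_i$ and $\tilde\zeta_i$.

The conditional law of $(\hat h_i,\hat y_i)$ is centered and compound Poisson, with jumps of size $O(\alpha^{-1/2})$. By Lemma 4, its covariance matrix is that of $(Y_0,Y_q)$ up to $o(1)$. By the central limit theorem and the bound on second moments, its $W_1$ distance from $(Y_0,Y_q)$ is $o(1)$. Now (8) gives
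$$\mathbb EV(G,s\varphi(\hat y))\le\mathbb EV(G,s\tilde\varphi(\hat h))+Cs^2\varepsilon n+o(\varepsilon n).\tag{9}$$

*Step 3: evaluation.* The vector $\hat h$ does not depend on $\ell$. We may therefore apply Lemma 5 again, now with the construction for $\ell=0$. It gives
$$V(G,s\tilde\varphi(\hat h))=V(G',\zeta^0-\hat h')+o(\varepsilon n),\qquad\zeta^0_i=\hat h_i+s\tilde\varphi(\hat h_i).$$
Given $S$, the vector $\zeta^0$ is independent of $G'$. Condition on $S$ and $\zeta^0$. The objective on the right is $\sum_{i\in S}\zeta^0_i\sigma_i+\alpha^{-1/2}\sum_{c\in G'}g_c(\sigma)$. Here $g_c=u_c-we\sigma_i$ if $c$ is attached to $i$, and $g_c=u_c$ otherwise.

Expand $g_c$ in the signs of $c$. Distinct monomials in the signs are orthogonal, so
$$\mathbb Eg_c(\sigma)g_c(\tau)=\xi_0(\langle\sigma,\tau\rangle)+\frac1n\sum_ik_i\sigma_i\tau_i,$$
where $k_i=k$ for $i\notin S$ and $0\le k_i\le k^2\varepsilon$ for $i\in S$. By Lemma 2, we may replace the sum over clauses by $X_0$ plus independent $N(0,k_i)$ fields. Apply (1) with $\gamma_*$, and use that $\Phi$ is Lipschitz. This gives
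$$\mathbb EV(G,s\tilde\varphi(\hat h))\le nP+\varepsilon n\,\mathbb E\big[\Phi(0,Y_0+s\tilde\varphi(Y_0))-\Phi(0,Y_0)\big]+o(\varepsilon n).$$

Since $q_*>0$, the function $\Phi(0,\cdot)$ is a Gaussian smoothing of a Lipschitz function, and so has a bounded second derivative. The last expectation is therefore $s\,\mathbb E[F_0(Y_0)\tilde\varphi(Y_0)]+O(s^2)$. Since $q\le q_*$, the martingale property and (7) give
$$\mathbb E[F_0(Y_0)\tilde\varphi(Y_0)]=\mathbb E[F_q(Y_q)\tilde\varphi(Y_0)]=\mathbb E[F_q(Y_q)\varphi(Y_q)]=c_\varphi .$$
Together with (4) and (9), this proves the lemma. ∎

**Lemma 7.** Statement $R(\ell)$ holds.

**Proof.** First let $\varphi$ and $s\ne0$ be as in Lemma 6, and put $T(\sigma)=\langle\sigma,\varphi(y^\ell)\rangle-c_\varphi$. Choose $\sigma\in\mathcal N_{\varepsilon^2}(G)$ maximizing $sT$, as a function of $G$ alone. Since $S$ is independent of $G$, sampling and Lemma 4(b) give
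$$\sum_{i\in S}\sigma_i\varphi(\hat y_i)=\varepsilon n\,(T(\sigma)+c_\varphi)+o(\varepsilon n).$$
Evaluating the biased instance at $\sigma$, we obtain
$$V(G,s\varphi(\hat y))\ge\max H_G+s\varepsilon n\,(T(\sigma)+c_\varphi)+o(\varepsilon n).$$

By (F4), $V(G,s\varphi(\hat y))$ and $\max H_G$ differ from their expectations by $o(\varepsilon n)$. Here we apply (F4) given $S$, and use that the conditional mean does not depend on $S$ by symmetry. Lemma 6 now gives $sT(\sigma)\le C_\varphi s^2+o(1)$. Using both signs of $s$ and letting $s\to0$, we get $\sup|T|=o(1)$ over $\mathcal N_{\varepsilon^2}(G)$. Since $T$ does not involve $\varepsilon$, this is $R(\ell)$ for $\varphi$.

For general $\varphi$, choose a linear combination $\varphi_1$ of sines and cosines with $\mathbb E|\varphi-\varphi_1|(Y_{q_\ell})$ arbitrarily small. For every $\sigma$, replacing $\varphi$ by $\varphi_1$ changes $\langle\sigma,\varphi(y^\ell)\rangle$ by at most $\frac1n\sum_i|\varphi-\varphi_1|(y_i^\ell)$. By Lemma 4(a), the expectation of this bound tends to $\mathbb E|\varphi-\varphi_1|(Y_{q_\ell})$, which also bounds $|c_\varphi-c_{\varphi_1}|$. ∎

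### 3.3 Accuracy for Retrieving Backbone

For each value $v$ of $f_{L-1}$, put $\pi_v=\Pr(f_{L-1}(Y_{q_{L-1}})=v)$.

**Theorem 1.** For every $\kappa>0$ there are $\delta>0$ and $\alpha_0$ such that the following holds for each $\alpha\ge\alpha_0$. W.h.p., for all $\sigma\in\mathcal N_\delta(G)$ and all $v$,
$$\Big|\frac1n\#\{i:m_i=v\}-\pi_v\Big|\le\kappa,\qquad\Big|\frac1n\sum_{i:\,m_i=v}\sigma_i-v\pi_v\Big|\le\kappa,\tag{10}$$
and
$$|\operatorname{agr}(\operatorname{sign}m,\sigma)-p_k|\le\eta .$$
For large $n$, the assignment $\operatorname{sign}(m)$ contains at least $(p_k-2\eta)n$ backbone literals in expectation.

**Proof.** The first part of (10) follows from Lemma 4(a) and (F4).

Let $T(\sigma)$ be either sign of the difference in the second part. Its oscillation is at most $2$. By $R(L-1)$ there is $\delta_1>0$ such that, for large $\alpha$ and then large $n$, with probability at least $1/2$ we have $T\le\kappa/4$ on $\mathcal N_{\delta_1}(G)$. Put
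$$Q=\max_\sigma\big(H_G(\sigma)+\tfrac12\delta_1nT(\sigma)\big)-\max H_G .$$
The first maximum is attained in $\mathcal N_{\delta_1}(G)$. So $Q\le\delta_1\kappa n/8$ with probability at least $1/2$, and (F4) gives $Q\le\delta_1\kappa n/4$ w.h.p. For $\delta=\delta_1\kappa/4$ and $\sigma\in\mathcal N_\delta(G)$, it follows that $\frac12\delta_1nT(\sigma)\le Q+\delta n\le\frac12\delta_1\kappa n$. This proves (10).

We may assume that $\kappa$ is small. By (10), $\langle\operatorname{sign}m,\sigma\rangle$ is within $C\kappa$ of $\sum_v|v|\pi_v$. By (3), this sum is within $\sqrt\theta$ of $\mathbb E|M|$. This proves the bound on the agreement. The last statement follows from Lemma 3. ∎

Thus, in every near-optimal solution, about a fraction $(1+v)/2$ of the variables with $m_i=v$ are true. We record three consequences of (10):
$$\langle\sigma,m\rangle=q_L+O(\kappa),\qquad\|m\|^2=q_L+O(\kappa),\qquad\tfrac1n\textstyle\sum_i|m_i|\le\mathbb E|M|+O(\kappa).\tag{11}$$

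By $R(0)$, the familiar rule that gives each variable its heavier polarity has limiting accuracy $(1+\mathbb E|F_0(Y_0)|)/2$. This is strictly below $p_k$, because $F_0(Y_0)=\mathbb E[M\mid Y_0]$ and $M$ takes both signs given $Y_0$.

## 4. Limits for Approximating Backbone

### 4.1 Correlated Instances

Two instances of density $\alpha$ are *$t$-correlated* if they share a random instance of density $t\alpha$, and each has a further independent part of density $(1-t)\alpha$. The proof of the next lemma follows the method of [16, 17].

**Lemma 8.** For $t\in(0,1)$ and $\kappa>0$ there are $\delta>0$ and $\alpha_0$ with the following property. If $G^1,G^2$ are $t$-correlated and $\alpha\ge\alpha_0$, then w.h.p. $\langle\sigma,\tau\rangle\le q_*+\kappa$ for all $\sigma\in\mathcal N_\delta(G^1)$ and $\tau\in\mathcal N_\delta(G^2)$.

**Proof.** Constants in this proof may depend on $t$. Assume that $q_*+\kappa<1$, and fix a possible overlap $u>q_*+\kappa$. Take a bounded step function $\gamma\in\mathcal U$ with $\int|\gamma-\gamma_*|\le1$. Apply (2) with $g=\gamma/(1+t)$ on $[0,u)$ and $g=\gamma$ on $[u,1)$. The integral in (2) becomes $\int q\xi''\gamma$.

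Put $\bar\Phi(q,x)=\Phi_\gamma(q,x_1)+\Phi_\gamma(q,x_2)$ and $D=\bar\Phi-\Psi$. The right side of (2) equals $2\mathcal P(\gamma)-\mathbb ED(0,h)$, and $D=0$ for $q\ge u$. For $q<u$ and $a\in\mathbb R^2$ we have
$$\gamma\,(a_1^2+a_2^2)=g\,a\cdot Aa+gt\,(a_1-a_2)^2 .$$
Subtracting the equations for $\bar\Phi$ and $\Psi$ therefore gives
$$\partial_qD+\tfrac12\xi''\Big(\operatorname{tr}(A\nabla^2D)+g\,(\nabla\bar\Phi+\nabla\Psi)\cdot A\nabla D\Big)=-\tfrac12\xi''gt\,(\partial_1\bar\Phi-\partial_2\bar\Phi)^2 .$$
Let $Z$ start at $h$ and diffuse with covariance rate $\xi''A$ and drift $\frac12\xi''gA(\nabla\bar\Phi+\nabla\Psi)$. Itô's formula gives
$$\mathbb ED(0,h)=\frac t{2(1+t)}\int_0^u\xi''\gamma\ \mathbb E\big(\partial_x\Phi_\gamma(q,Z^1_q)-\partial_x\Phi_\gamma(q,Z_q^2)\big)^2dq .$$

By (F1) there is a constant $x_0$ with $\partial_x\Phi_\gamma(q,x)\ge1/2$ for $x\ge x_0$, and this derivative is odd. The total drift of $Z$ is at most $C\int\gamma$. So, for $q<u$, $Z_q$ lies within a bounded distance of a Gaussian vector with the nondegenerate covariance $\xi'(q)A(0)$. Hence $\Pr(Z_q^1\ge x_0,\ Z_q^2\le-x_0)$ is bounded below, uniformly in $q$, $u$ and $\gamma$. It follows that $\mathbb ED(0,h)\ge c\int_0^u\gamma$ for a constant $c>0$.

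Let $\gamma\to\gamma_*$ in $L^1$. The left side of (2) is then at most $2P-c_1$, where $c_1=c\int_0^{q_*+\kappa}\gamma_*>0$. By Gaussian concentration, maximizing also over the at most $n+1$ values of $u$ adds only $O(\sqrt{(\log n)/n})$.

Now $H_{G^1}(\sigma)+H_{G^2}(\tau)$ is a Poisson sum of i.i.d. bounded centered functions of $(\sigma,\tau)$, at density $(2-t)\alpha$. Its covariance is that of $X^1(\sigma)+X^2(\tau)$. By Lemma 2 and (F4), for large $\alpha$ its maximum over pairs with $\langle\sigma,\tau\rangle>q_*+\kappa$ is w.h.p. at most $n(2P-c_1/2)$. Each instance w.h.p. has optimal value at least $n(P-c_1/10)$. Take $\delta=c_1/10$. ∎

### 4.2 Optimality of Message Passing

An *$\varepsilon$-thinning* of $G$ deletes each clause independently with probability $\varepsilon$. We keep the normalization $\alpha^{-1/2}$ for thinned instances.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $\alpha_0$ such that the following holds for each $\alpha\ge\alpha_0$ and all large $n$. Let $\sigma\in\mathcal N_\delta(G)$ be any function of $G$. Let $z\in\mathbb R^n$ be any function of an $\varepsilon$-thinning of $G$ and of independent randomness, with $\mathbb E\|z\|^2\le1$. Then
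$$\mathbb E\,|\langle z,\sigma-m\rangle|\le\eta .$$
In particular, if $z$ is an assignment, then $\mathbb E\operatorname{agr}(z,\sigma)\le p_k+\eta$.

**Proof.** The predictor can discard clauses itself, so we may decrease $\varepsilon$. Let $G^-$ be the thinning, and let $m^-$ be the output of Algorithm 1 on it. By Lemma 4(b), we may assume that $\mathbb E\|m-m^-\|^2$ is as small as we wish.

Let $\mathcal G$ be generated by $G^-$ and the randomness of $z$. Complete $G^-$ twice independently. This gives $(1-\varepsilon)$-correlated instances, with selected solutions $\sigma^1$ and $\sigma^2$. Put
$$r=\langle\sigma^1-m^-,\sigma^2-m^-\rangle=\langle\sigma^1,\sigma^2\rangle-\langle\sigma^1,m^-\rangle-\langle\sigma^2,m^-\rangle+\|m^-\|^2 .$$
Take $\delta$ small and $\alpha$ large. By Lemma 8, $\langle\sigma^1,\sigma^2\rangle\le q_*+\theta/5$ w.h.p. By (11), each of the other three inner products is within $\theta/5$ of $q_L$ in $L^1$. Hence (3) gives $\mathbb Er_+\le2\theta$.

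On the other hand, $\mathbb Er=\mathbb E\|\mathbb E[\sigma-m^-\mid\mathcal G]\|^2\ge0$. So $\mathbb E|r|\le4\theta$. Since $|r|\le4$, we get $\mathbb Er^2\le16\theta$.

The conditional second moment operator of $\sigma-m^-$ has squared Hilbert–Schmidt norm $\mathbb E[r^2\mid\mathcal G]$. Since $z$ is $\mathcal G$-measurable,
$$\mathbb E\big[\langle z,\sigma-m^-\rangle^2\mid\mathcal G\big]\le\|z\|^2\,\mathbb E[r^2\mid\mathcal G]^{1/2}.$$
The Cauchy–Schwarz and Jensen inequalities give $\mathbb E|\langle z,\sigma-m^-\rangle|\le(16\theta)^{1/4}=2\eta/3$. Replacing $m^-$ by $m$ costs at most $\eta/3$.

Finally, an assignment $z$ satisfies $\langle z,m\rangle\le\frac1n\sum_i|m_i|$. The last claim thus follows from (11). ∎

The theorem extends to stable predictors that see all of $G$. If $\mathbb E\|z\|^2\le1$ and $\mathbb E\|z-\mathbb E[z\mid G^-]\|^2\le a^2$, then the first bound holds with $\eta+a$. For example, a polynomial of degree $d$ in the clause multiplicities has this property with $a^2=d\varepsilon$. The reason is that conditioning on $G^-$ multiplies the squared norm of the $j$th Poisson chaos by $(1-\varepsilon)^j$.

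### 4.3 Pseudo-backbone Frequencies

We now turn to frequencies collected from good solutions. The next theorem allows any solver, since it holds for all choices of near-optimal solutions at once.

**Theorem 3.** Fix an integer $K\ge1/\theta$. For every small enough $\varepsilon>0$ there are $\delta>0$ and $\alpha_0$ such that the following holds for each $\alpha\ge\alpha_0$. Let $G^1,\dots,G^K$ be $\varepsilon$-thinnings of $G$, made independently. W.h.p., for all choices of $\sigma^a\in\mathcal N_\delta(G^a)$,
$$\Big\|\frac1K\sum_{a=1}^K\sigma^a-m\Big\|\le\eta .$$

**Proof.** W.h.p. each thinning deletes at most $2\varepsilon\alpha n$ clauses. Hoeffding's inequality and a union bound give, w.h.p.,
$$\max_\sigma|H_G(\sigma)-H_{G^a}(\sigma)|\le C\sqrt\varepsilon\,n\quad\text{for all }a.\tag{12}$$
So $\sigma^a\in\mathcal N_{\delta+2C\sqrt\varepsilon}(G)$. For small $\varepsilon$ and $\delta$, (11) puts $\|m\|^2$ and all $\langle\sigma^a,m\rangle$ within $\theta/4$ of $q_L$.

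Any two thinnings are $(1-\varepsilon)$-correlated instances of density $(1-\varepsilon)\alpha$. After decreasing $\delta$, Lemma 8 gives $\langle\sigma^a,\sigma^{a'}\rangle\le q_*+\theta/4$ for $a\ne a'$. Expanding the square, we find
$$\Big\|\frac1K\sum_a\sigma^a-m\Big\|^2\le\frac1K+q_*-q_L+\theta\le3\theta\le\eta^2.\qquad∎$$

**Theorem 4.** For every small enough $\delta>0$ there is $\alpha_0$ such that, for each $\alpha\ge\alpha_0$, w.h.p.
$$p_k-\eta\ \le\ \min_{\sigma\in\mathcal N_\delta(G)}\operatorname{agr}(\operatorname{sign}m,\sigma)\ \le\ \max_{z\in\{\pm1\}^n}\ \min_{\sigma\in\mathcal N_\delta(G)}\operatorname{agr}(z,\sigma)\ \le\ p_k+\eta .$$

**Proof.** The first inequality is Theorem 1, and the second is immediate. For the third, apply Theorem 3 with $2C\sqrt\varepsilon\le\delta$, and let $\sigma^a$ be optimal for $G^a$. By (12), each $\sigma^a$ lies in $\mathcal N_\delta(G)$. By Theorem 3 and (11), every assignment $z$ satisfies
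$$\min_a\langle z,\sigma^a\rangle\le\Big\langle z,\frac1K\sum_a\sigma^a\Big\rangle\le\frac1n\sum_i|m_i|+\eta\le\mathbb E|M|+2\eta.\qquad∎$$

## 5. Conclusions

For random weighted MAX-$k$-SAT at large density, the big valley has a precise form. The near-optimal solutions surround one vector of frequencies, and message passing approximates this vector in linear time. Rounding it recovers a fraction close to $p_k$ of the backbone. The constant $p_k$ is the same for all weight distributions with finitely many values.

The results also bear on the sampling phase of a backbone guided heuristic. Even an exact solver, run on many slightly thinned copies of the instance, yields essentially the frequencies that Algorithm 1 obtains with no search. A predictor that beats $p_k$, as exhaustive search does, must be sensitive to the deletion of a tiny fraction of the clauses.

Several questions remain open. Our proofs give no explicit bound on the required density, so they make no numerical prediction for the benchmark of [1]. Theorem 3 concerns near-optimal solutions and does not describe the local optima reached by short runs of Walksat. We also do not know whether an unstable polynomial-time algorithm that sees the whole instance can exceed $p_k$.

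## Appendix

**Proof of Lemma 1.** Take $\gamma=\gamma_*$ in (F1), and put $B(q)=\int_q^1\xi''(s)(\Gamma(s)-s)\,ds$. The direction $\tilde\gamma=\gamma_*+\mathbf 1_{[q,1)}$ gives $B(q)\ge0$. The direction $\tilde\gamma=0$ gives $\int B\,d\gamma_*\le0$, where $d\gamma_*$ has mass $\gamma_*(0)$ at $0$. So $B$ vanishes on the support of $d\gamma_*$, and $B(q_*)=0$. On $[0,q_*]$ we have $\Gamma=\psi$.

If $q_*=1$, then $\psi(q)=\frac2\pi\arcsin(\xi'(q)/\xi'(1))$. This is smaller than $q$ just below $1$, which contradicts $B\ge0$. If $q_*=0$, then $B'(0)=-\xi''(0)\psi(0)<0$, again a contradiction. So $q_*$ is an interior minimum of $B$, and $\psi(q_*)=q_*$.

The Hermite expansion of $M$ gives $\psi(q)=\sum_ja_j^2(\xi'(q)/\xi'(q_*))^j$. Since $F_{q_*}$ is bounded and nonconstant, some $a_j$ with $j\ge2$ is nonzero. Hence $\psi$ is strictly convex. If $\psi(q)\le q$ for some $q<q_*$, then $\psi(s)<s$ on $(q,q_*)$ and $B(q)<0$, which is impossible. Finally, $q_*\le\mathbb E|M|\le\sqrt{q_*}$. ∎

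**Proof of Lemma 2.** Replacing $J$ by $\lfloor\alpha n\rfloor$ costs $O(\sqrt n)$. Replacing the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, with $\beta=\alpha^{1/6}$, costs $O(n/\beta)$. Now exchange the $g_j$ one at a time for independent copies of $Z$. The Taylor terms of order at most two have equal expectations.

Let $g$ be $g_j$ or its Gaussian replacement, and let $[\,\cdot\,]$ denote the Gibbs average without this term. The remainder is an average, over $0\le a\le\beta/\sqrt\alpha\le1$, of terms bounded by
$$C\beta^2\alpha^{-3/2}\,\frac{[\,|g|^3e^{ag}]}{[e^{ag}]}\le C\beta^2\alpha^{-3/2}\,[\,|g|^3e^{ag}]\,[e^{-ag}].$$
The Gibbs weights are independent of $g$, and the values of $g$ are uniformly subgaussian. So the expected remainder is $O(\beta^2\alpha^{-3/2})$. Summing over $j$ gives $O(n\alpha^{-1/6})$. Changing the final factor $(\lfloor\alpha n\rfloor/\alpha)^{1/2}$ to $\sqrt n$ costs $O(1)$. ∎

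**Convexity suffices in (F3).** We recall the usual argument for (2). The argument for (1) is its one-copy version, followed by continuity in $\gamma$.

For $\beta>\sup g$, take a Ruelle cascade with weights $(v_a)$ whose overlap $q(a,a')$ has distribution function $g/\beta$ on $[0,1)$, with $q(a,a)=1$. Put $Q_{11}=Q_{22}=q(a,a')$ and $Q_{12}=Q_{21}=\min(q(a,a'),u)$. Put $\xi_{11}=\xi_{22}=\xi_0$ and $\xi_{12}=\xi_{21}=t\xi_0$. Take independent centered Gaussian processes $W_i(a)\in\mathbb R^2$ with covariances $\xi'_{rs}(Q_{rs})$, and $W(a)\in\mathbb R$ with covariance $n\sum_{r,s}(Q_{rs}\xi_{rs}'(Q_{rs})-\xi_{rs}(Q_{rs}))$.

Let $X_0^1,X_0^2$ be $X^1,X^2$ without their external fields. On pairs with overlap $u$, compare
$$X_0^1(\sigma)+X_0^2(\tau)+W(a)\qquad\text{with}\qquad\sum_iW_i(a)\cdot(\sigma_i,\tau_i).$$
Their variances are equal. The first has the larger covariances, because $\xi_0(R)\ge\xi_0(Q)+\xi_0'(Q)(R-Q)$ for all $R,Q\in[-1,1]$. After the external fields are added, Gaussian comparison shows that $\beta^{-1}\mathbb E\log\sum_{a,\sigma,\tau}v_a\exp(\beta\,\cdot)$ is no larger for the first process than for the second. Dropping the overlap constraint in the second, evaluating the cascade averages and letting $\beta\to\infty$ gives (2).
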